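# The Sphere Method for LP Needs $\Theta(m^{\lceil n/2\rceil})$ Iterations in the Worst Case in Each Fixed Dimension $n\ge4$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sphere method (SM) with exact centering for linear programs (LPs) with $m$ constraints and $n$ variables, assuming a bounded, full-dimensional, nondegenerate feasible set and unique centers. Murty [10] states that the method needs $O(m)$ iterations. We show that this bound is false for every $n\ge4$, and replace it by a sharp one: for each fixed $n\ge4$ the worst case is $\Theta(m^{\lceil n/2\rceil})$. With at most $3\lceil n/2\rceil$ constraints and data of polynomial bit size, the method can take $2^{\lceil n/2\rceil-1}$ iterations. The lower bounds hold for the three descent steps specified in [10], with any number of gradient projection steps added. The examples also answer, in the negative, Murty's question whether the number of touching sets is polynomial in $m$ and $n$. Finally, one extra centering step per iteration gives a bound of $O(n\log(nU))$ iterations, independent of $m$, when the constraint data are integers bounded by $U$.

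*Key words:* Linear program, sphere method, inspheres, path of centers, breakpoints, worst-case number of iterations.

## 1. Introduction

The problem treated here is

$$\text{Minimize } cx\quad\text{subject to } Ax\ge b, \tag{1}$$

with $m$ constraints and $n\ge2$ variables. Before the method is applied, the objective and the constraints are scaled so that $c$ and the rows $A_{i.}$ have Euclidean length 1. Statements about integrality and bit size refer to the data before scaling.

The SM is due to Murty [8] and was developed by Murty and Oskoorouchi [11]. It alternates between finding a largest inscribed ball centered on the current objective plane and taking descent steps from its center. The main theorem of [10] is an $O(m)$ bound on its number of iterations. That bound cannot be lowered, because it does not hold. We determine the correct order for every $n\ge4$, and then give a modified method whose iteration bound on integer data does not involve $m$.

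## 2. Notation

We keep most of the notation of [10].

1. $K$ is the feasible set of (1). It is bounded and has nonempty interior.
2. $t_{min},t_{max}$ are the extreme values of $cx$ on $K$, and $W=t_{max}-t_{min}$.
3. $(x[t],\delta[t])$ is an optimum solution of the **centering LP**
$$\text{Maximize }\delta\quad\text{subject to } A_{i.}x-b_i\ge\delta\ \ (i=1,\dots,m),\quad cx=t. \tag{2}$$
The function $\delta[t]$ is concave and piecewise linear. It is positive exactly on $(t_{min},t_{max})$ and vanishes at both ends. The curve $x[t]$ is the **path of centers**.
4. $B[t]$ is the ball with center $x[t]$ and radius $\delta[t]$. The **touching set** $T[t]$ consists of the constraints whose hyperplanes touch it.
5. The **interior breakpoints** are the values in $(t_{min},t_{max})$ where the slope of $\delta[t]$ changes. We also count $t_{min}$ and $t_{max}$ as **breakpoints**.
6. $\delta^*=\delta[t^*]$ is the maximum of $\delta[t]$, and $\delta_{min}$ is its least value at an interior breakpoint.
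7. $\Gamma$ is the convex cone generated by $-c^T$ and its projections $-c^T+(A_{i.}c^T)A_{i.}^T$ parallel to the $m$ constraint hyperplanes.

**Assumptions** (those of [10]):

- (A1) The LP (2) has a unique optimum for each $t\in[t_{min},t_{max}]$.
- (A2) Exactly $n$ constraints are tight at each vertex of $K$.

## 3. Breakpoints, Earlier Work, and the Problem Addressed

Let $P=\{(x,\delta):A_{i.}x-b_i\ge\delta\ge0\text{ for all }i\}$. The graph of $\delta[t]$ over $[t_{min},t_{max}]$ is the upper boundary of the image of $P$ under $(x,\delta)\mapsto(cx,\delta)$. By (A1), each segment of this graph is the image of a single edge of $P$. So the breakpoints correspond to distinct vertices of $P$, and different segments have different touching sets.

An $O(m)$ bound on the number of breakpoints was claimed in [8]. As reported in [10], Mirzaian found the proof to be wrong, and the question whether this number is polynomial in $m,n$ became open problem 2 on page 441 of [9]. The argument of [10] is that the descent steps jump over all but $O(m)$ breakpoints.

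General parametric LPs can have exponentially many breakpoints (Murty [7], Goldfarb [4]; see also Gärtner et al. [3]). Amenta and Ziegler [1] constructed, for fixed $D$, $D$-polytopes with $M$ facets whose planar shadows have $\Theta(M^{\lfloor D/2\rfloor})$ vertices. Morin, Prabhu and Zhang [6] proved an exponential lower bound for the gravitational method, a forerunner of the SM.

These results do not settle the present problem. In (2) the coefficient of $\delta$ is tied to the length of each row. Moreover, the SM takes long steps through $K$ and need not follow the path of centers.

Our examples deal with both difficulties. For $q=\lceil n/2\rceil$, $n\ge4$ and $m\ge3q$, Theorem 4 shows that the worst-case number of iterations of the method in Section 4 lies between

$$\frac12\Big(\frac{2m}{5q}\Big)^{q}\qquad\text{and}\qquad 2\Big(\frac{em}{q}\Big)^{q}.$$

The same bounds hold for the worst-case number of breakpoints, for all $n\ge3$.

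Three ideas are borrowed. The blocks in Section 5 are in the spirit of the deformed products of [1]. The telescoping sum of sawtooth functions that interpolates a parabola appears in Yarotsky [12]. A linear distortion is used to control a norm-dependent algorithm in Black [2].

## 4. The Version of SM Analyzed

**General iteration.** An interior point of $K$, with objective value $\bar t$, is given.

**Centering step.** Find the largest breakpoint $t\le\bar t$. The point $x[t]$ is the **center** of the iteration. If $t=t_{min}$, it is optimal and this iteration is the last.

**Descent steps.** Otherwise take a step from $x[t]$ in each of the following directions:

- (D1) $-c^T$;
- (D2) the direction of the path of centers just below $t$;
- (D3) $x[t]$ minus the previous center, if there is one.

Each step stops a positive distance, at most $\varepsilon$, before its ray leaves $K$. As in [10] the tolerance is small, and we take $\varepsilon\le\delta_{min}/2$. If $\varepsilon$ is prescribed, this can be arranged in our examples by multiplying $b$ by a large number, which only dilates $K$.

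**Optional projection walks.** From any point of $B[t]$, or from the output of (D1), (D2) or (D3), the method may make finitely many further moves inside $K$ with directions in $\Gamma$, ending at an interior point.

An output of least objective value starts the next iteration.

The steps (D1)–(D3) are the ones specified and used in [10], which mentions further steps without defining them. Projection walks include steps along gradients projected on touching facets, their averages, and repetitions of these, as used in implementations [11]. Our lower bounds make no claim about steps other than those listed here and in Theorem 5.

## 5. How to Build the Examples

Fix an even $k\ge2$, an integer $q\ge2$, and $\sigma\in\{0,1,2\}$. Put $N=k^q$ and $h(s)=s(1-s)$.

**Blocks.** For $r=0,\dots,k$ define

$$g_r(s,v)=h(s)+\frac{(ks-r)^2}{k^2}+\frac1{k^2}\begin{cases}-v,& r\text{ even},\\ v-1,& r\text{ odd},\end{cases}$$

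and for $r=0,\dots,k-1$ define

$$f_r(s)=h(s)+\frac{(ks-r)(ks-r-1)}{k^2}.$$

The terms in $s^2$ cancel, so these functions are affine. The coefficient of $s$ is $1-2r/k$ in $g_r$, and $1-(2r+1)/k$ in $f_r$.

In the variables $v_0,\dots,v_{q-1},y_1,\dots,y_q$, take the following rows:

$$\begin{aligned}\text{block } j<q:&\quad y_j\le g_r(v_{j-1},v_j), && r=0,\dots,k,\\ \text{block } q:&\quad y_q\le f_r(v_{q-1}), && r=0,\dots,k-1.\end{aligned} \tag{3}$$

Let $Y=\sum_{j=1}^q k^{-2(j-1)}y_j$.

**Lids and walls.** Add a variable $z$ and the two rows

$$y_1-z\ge0,\qquad (Y-y_1)+z\ge0. \tag{4}$$

For each $j\le\sigma$, **absorb** block $j$ as follows. Replace the row of (4) containing $y_j$ by one copy for each row of the block, substituting that row's right-hand side for $y_j$. Then delete the block and the variable $y_j$.

Rows containing $z$ are called **lids**, and the others **walls**. Write the resulting system as $s_i(\xi)\ge0$, $i=1,\dots,m_0$, where $\xi\in R^n$ is the vector of remaining variables. Here

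$$n=2q+1-\sigma,\qquad m_0=q(k+1)+1-\sigma.$$

**The LP.** Let $\eta>0$. Obtain $x$ from $\xi$ by replacing $v_0,z$ with new variables $x_0,\zeta$, where

$$v_0=\eta(x_0+v_1+\zeta),\qquad z=\zeta/\eta.$$

Our example is the following LP in $x$:

$$\text{Minimize } x_0+v_1+\zeta\quad\text{subject to } s_i(\xi)+\eta^i\ge0,\quad i=1,\dots,m_0. \tag{5}$$

Distances are measured in $x$. After normalization $v_0=\sqrt3\,\eta\,cx$, and we call $v_0$ the **height** of a point. For small $\eta$ the feasible set is thin in the $\zeta$ direction. The lids then determine the radius of the ball, while the walls stop the descent steps.

## 6. Results on the Examples

Estimates $O(1)$ and $O(\eta)$ for (5) refer to $\eta\to0$ with $k,q,\sigma$ fixed. Discussion 1 bounds the constants.

For $\tau\in[0,1]$ and $j=0,\dots,q$, let $u_j$ be the distance from $k^j\tau$ to the nearest even integer. Thus $u_0=\tau$. Let $p(\tau)$ be the point with

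$$v_j=u_j,\qquad y_j=h(u_{j-1})-h(u_j)/k^2.$$

For $l=1,\dots,N$ let $I_l=[(l-1)/N,\,l/N]$. Let $L_l$ be the affine function that agrees with $h$ at both ends of $I_l$. Its slope is $1-(2l-1)/N$.

**Theorem 1:** The point $p(\tau)$ satisfies (3), and the following hold.

(a) Throughout the interior of $I_l$ the same $2q-1$ rows are tight: two consecutive rows of each block $j<q$, and one row of block $q$. As equations, they determine all variables as affine functions of $v_0$.

(b) At $\tau=l/N$, exactly $2q$ rows are tight if $0<l<N$, and exactly $2q-1$ if $l\in\{0,N\}$.

(c) For odd $l$, the row of block $q$ that is tight on $I_l$ has positive slack at $\tau=(l+1)/N$.

(d) On $I_l$ we have $Y(p(\tau))=L_l(\tau)$. As a function of all the variables, $L_l(v_0)-Y$ is a combination of the slacks of the rows in (a) with strictly positive coefficients.

**Proof:** The number $ku_{j-1}$ differs from $\pm k^j\tau$ by an even integer. So its distance to the even integers is $u_j$, and its distance to the odd integers is $1-u_j$. It is an integer exactly when $k^j\tau$ is.

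At $p(\tau)$, $k^2$ times the slack of row $r$ in block $j<q$ is

$$(ku_{j-1}-r)^2-u_j^2\quad(r\text{ even}),\qquad (ku_{j-1}-r)^2-(1-u_j)^2\quad(r\text{ odd}).$$

This is nonnegative, and vanishes exactly when $|ku_{j-1}-r|\le1$. In block $q$ the corresponding quantity is

$$(ku_{q-1}-r)(ku_{q-1}-r-1)+h(u_q).$$

It is zero if $r\le ku_{q-1}\le r+1$, and positive otherwise.

(a) In the interior of $I_l$, none of the numbers $k^j\tau$ is an integer. So each $ku_{j-1}$ stays in one interval $(r_j,r_j+1)$ with $0\le r_j\le k-1$. The tight rows are $r_j,r_j+1$ in block $j<q$, and $r_q$ in block $q$. The coefficient of $v$ in $g_r-g_{r+1}$ is nonzero, so these equations determine $v_1,y_1,v_2,y_2,\dots$ in turn.

(b) Let $0<l<N$, and let $j$ be the least index for which $k^j\tau$ is an integer. Then $0<u_{j-1}<1$, so $ku_{j-1}\in\{1,\dots,k-1\}$, and block $j$ has exactly one extra tight row. Earlier blocks have none. A later block $i$ has $ku_{i-1}\in\{0,k\}$, so it has none either. At $\tau=0$ and $\tau=1$ this last case applies to every block.

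(c) Since $l$ is odd and $k$ is even, $k^{q-1}\tau$ is not an integer in the interior of $I_l\cup I_{l+1}$. So $ku_{q-1}$ is affine on this union, with slope $\pm N$. At $(l+1)/N$ it lies outside the unit interval that it covers on $I_l$.

(d) The sum defining $Y$ telescopes to $h(\tau)-h(u_q)/N^2$. At multiples of $1/N$ this equals $h(\tau)$. By (a), it therefore equals $L_l(\tau)$ on $I_l$.

We define affine functions $G_q,\dots,G_1$ such that the coefficient $\beta_j$ of $v_{j-1}$ in $G_j$ lies in $(-1,1)$. Start with $G_q=f_{r_q}(v_{q-1})$. For $j<q$, let $G_j$ be the combination of the two tight right-hand sides in block $j$ with weight $(1+\beta_{j+1})/2$ on the even one and $(1-\beta_{j+1})/2$ on the odd one. Both weights are positive, so $\beta_j$ lies strictly between two numbers in $[-1,1]$.

The coefficient of $v_j$ in $G_j$ is $-\beta_{j+1}/k^2$. Hence $\sum_jk^{-2(j-1)}G_j$ depends only on $v_0$. It equals $Y$ at $p(\tau)$ for $\tau\in I_l$, so it is $L_l(v_0)$. Thus

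$$L_l(v_0)-Y=\sum_j k^{-2(j-1)}(G_j-y_j). \tag{6}$$

This is the required combination. $\square$

Let $\xi_l$ be obtained from $p(l/N)$ by adding the coordinate $z=y_1-Y/2$ and then dropping the absorbed variables.

**Theorem 2:** For all sufficiently small $\eta$, the feasible set of (5) has nonempty interior, its points have $\xi$-coordinates $O(1)$, and (A1), (A2) hold. There are exactly $N+1$ breakpoints $t_0<\dots<t_N$. The $\xi$-coordinates of $x[t_l]$ are $\xi_l+O(\eta)$, and $\delta^*=O(\eta)$.

**Proof:** Let $\nu_i$ be the length of the gradient of $s_i$ with respect to $x$. Put $w_i=\eta\nu_i$ and $\delta=\eta d$. The inequalities of (2) become

$$s_i(\xi)+\eta^i-w_id\ge0. \tag{7}$$

The term in $v_0$ contributes $O(\eta)$ to the gradient, and the term $\pm z$ of a lid contributes $\pm1/\eta$ to its $\zeta$-component. So $w_i=1+O(\eta)$ for lids, and $w_i=O(\eta)$ for walls.

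*The limit system.* Consider (7) with $\eta=0$, with $w_i=1$ for lids and $w_i=0$ for walls, and with the extra constraint $d\ge0$. Extend $p(\tau)$ by $d=Y/2$ and $z=y_1-d$, and drop the absorbed variables.

At this point a lid that was not replaced has slack zero. The slack of a copy is a positive multiple of the slack of the block row it came from. So the point is feasible. By Theorem 1, the tight rows in the interior of $I_l$ form a set $J_l$ of size $2q+1-\sigma=n$. At each $\tau=l/N$ exactly $n+1$ constraints are tight, counting $d\ge0$ when $l\in\{0,N\}$.

The equations $J_l$ determine $(\xi,d)$ from $v_0$. Indeed, subtracting the two tight rows of block $j<q$, or their copies, gives $v_j$. The walls give the remaining $y_j$, and two lids with opposite signs of $z$ give $z$ and $d$. So the gradients of these $n$ slacks and of $v_0$ form a basis of $R^{n+1}$. The extra constraint at either end of $I_l$ has positive slack in the interior of $I_l$. Hence the $n+1$ constraints tight at that end are linearly independent.

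Before absorption, the slacks of the two lids sum to $Y-2d$. Add this to (6). If block $j$ is absorbed, its term in (6) plus the slack of its lid equals the combination of the slacks of the copies, with the weights defining $G_j$. We obtain the identity

$$\sum_{i\in J_l}\lambda_i\,(s_i(\xi)-w_id)=L_l(v_0)-2d,\qquad\text{all }\lambda_i>0. \tag{8}$$

*Boundedness.* Take a direction in $\xi$-space along which no $s_i$ decreases. The slopes of $L_1$ and $L_N$ have opposite signs, so (8) with $d=0$ shows that $v_0$ is constant along it. Then (8) shows that every $s_i$ with $i\in J_1$ is constant, so the direction is zero. Thus the fixed set $\{\xi:s_i(\xi)\ge-1\text{ for all }i\}$ is bounded. It contains the feasible set of (5) when $\eta\le1$.

*Small positive $\eta$.* For each $l$, solve the same $n+1$ equations with the coefficients of (7). The solution $p_l^\eta$ is within $O(\eta)$ of $(\xi_l,h(l/N)/2)$, and all other constraints keep positive slack. In particular $d>0$ at $p_1^\eta$, so $K$ has nonempty interior.

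The basis of gradients remains a basis. Hence (8) persists for the slacks in (7), with positive multipliers and with an affine function $L_l^\eta$ whose coefficients are within $O(\eta)$ of those of $L_l$.

Every solution of (7) therefore has $2d\le L_l^\eta(v_0)$. Equality holds only if all rows of $J_l$ are tight, and these determine the point from its height. So the segment $[p_{l-1}^\eta,p_l^\eta]$ consists of the unique optima of (2) at its heights. Consecutive slopes differ.

On $K$ we have $L_1^\eta(v_0)\ge0$ and $L_N^\eta(v_0)\ge0$, with equality at $p_0^\eta$ and $p_N^\eta$ respectively. So the segments cover the whole range $[t_{min},t_{max}]$. This proves all claims except (A2).

Suppose $n+1$ constraints of (5) are tight at one point. A linear dependence with coefficients $\gamma_i$ among their $\xi$-gradients gives $\sum_i\gamma_i(s_i(0)+\eta^i)=0$. The $\gamma_i$ can be chosen independently of $\eta$, so this is one of finitely many nonzero polynomial equations in $\eta$. None holds for small $\eta>0$. $\square$

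**Theorem 3:** For small $\eta$, if $x,x'$ are feasible for (5) and $x'-x\in\Gamma$, then their heights differ by $O(\eta)$.

**Proof:** The vector $c$ has entries $1/\sqrt3$ in the coordinates $x_0,v_1,\zeta$, and zeros elsewhere. A wall has coefficient $-1$ on some $y_j$, so $\nu_i\ge1$, and its unit normal has $x_0$- and $\zeta$-components $O(\eta)$. The unit normal of a lid has $x_0$- and $v_1$-components $O(\eta)$. In both cases $|A_{i.}c^T|\le1/\sqrt3+O(\eta)$.

For a direction $\omega$, let $\omega_0$ be its $x_0$-component and put $E(\omega)=-\sqrt3\,c\omega$. Each generator of $\Gamma$ satisfies

$$\omega_0=-1/\sqrt3+O(\eta),\qquad E(\omega)\ge2/\sqrt3-O(\eta).$$

So $|\omega_0|\le\frac23E(\omega)$ for the generators, and hence for all $\omega\in\Gamma$.

Now let $\omega=x'-x$. Then $E(\omega)$ is the decrease in $x_0+v_1+\zeta$. By Theorem 2, $v_1$ and $\zeta$ are $O(1)$ on $K$. Hence $0\le E(\omega)\le\frac23E(\omega)+O(1)$, and $E(\omega)=O(1)$. The difference in heights is $\eta E(\omega)$. $\square$

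**Discussion 1 (the size of $\eta$):** The coefficients of the limit system are multiples of $N^{-2}$ of absolute value at most 1. Both $n$ and $\log_2N$ are at most $m_0$. So every nonzero minor has absolute value between $2^{-O(m_0^2)}$ and $2^{O(m_0^2)}$.

By Cramer's rule, bounds of the same form hold for all nonzero coordinates, slacks, multipliers and entries of inverse matrices used above. They also hold for the vertices of $\{s_i\ge-1\}$, and for the coefficients of the polynomials used for (A2) when the $\gamma_i$ are taken to be minors.

The coefficients in (7) differ from their limits by at most $n\eta$. We use the inequality $\|(M+F)^{-1}-M^{-1}\|\le2\|M^{-1}\|^2\|F\|$, valid when $\|M^{-1}\|\|F\|\le\frac12$. It shows that the constants in our estimates are $2^{O(m_0^2)}$. Every positive quantity with which an error is compared, here and in Section 7, is at least $2^{-O(m_0^2)}$. So $\eta=2^{-Cm_0^2}$ suffices for a large absolute integer $C$, and (5) then has rational data of polynomial bit size.

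## 7. Analysis of the Sphere Method

**Theorem 4 (main theorem):** Let $q=\lceil n/2\rceil$.

(a) For every LP (1) satisfying the assumptions, the number of breakpoints and the number of iterations of the SM are at most $2\binom mq\le2(em/q)^q$.

(b) Let $n\ge3$ and $m\ge3q$, and let $k$ be the largest even integer with $q(k+1)\le m$. Then $k>2m/(5q)$. There is an LP with $n$ variables, at most $m$ constraints and rational data of bit size polynomial in $m$, which satisfies the assumptions and has $k^q+1$ breakpoints.

(c) If $n\ge4$, the SM takes exactly $k^q/2$ iterations on this LP from a suitable interior point, whatever projection walks it uses.

**Proof:** (a) The centers have strictly decreasing objective values, so it is enough to count the vertices of $P$. By McMullen's Upper Bound Theorem [5], a $D$-polytope with $M$ facets has at most

$$\binom{M-\lceil D/2\rceil}{\lfloor D/2\rfloor}+\binom{M-\lfloor D/2\rfloor-1}{\lceil D/2\rceil-1}$$

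vertices. For $D=n+1$ and $M\le m+1$, each term is at most $\binom mq$.

(b) We have $k\ge2$ and $m/q<k+3\le5k/2$. Take (5) with $\sigma=1$ if $n$ is even and $\sigma=2$ if $n$ is odd. It has $n$ variables and $m_0\le m$ constraints. Apply Theorem 2 and Discussion 1.

(c) For $n\ge4$ we have $q>\sigma$, so the rows of block $q$ are walls. Write $X_l=x[t_l]$, which has height $l/N+O(\eta)$. For odd $l$, let $\psi_l$ be the left-hand side in (5) of the wall given by Theorem 1(c). By Theorem 2,

$$\psi_l(X_{l-1})=O(\eta),\qquad \psi_l(X_l)=O(\eta),\qquad \psi_l(X_{l+1})\ge\kappa, \tag{9}$$

where $\kappa>0$ does not depend on $\eta$.

Let $X$ be $X_l$ or $X_{l-1}$. Then

$$\psi_l\big(X+\alpha(X-X_{l+1})\big)=\psi_l(X)-\alpha\big(\psi_l(X_{l+1})-\psi_l(X)\big).$$

By (9), a feasible point of this form with $\alpha\ge0$ has $\alpha=O(\eta)$. We have shown:

$(*)$ For odd $l$, the ray from $X_{l+1}$ through $X\in\{X_l,X_{l-1}\}$ leaves $K$ at a height within $O(\eta)$ of the height of $X$.

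Start the SM at any interior point with value in $(t_{N-2},t_{N-1})$. The first center is $X_{N-2}$, and $N-2$ is even. Suppose the current center is $X_j$ with $j\ge2$ even, and the previous center, if any, is $X_{j+2}$. We examine each step.

**Step (D1).** By Theorem 3 it lowers the height by $O(\eta)$.

**Step (D2).** Its ray passes through $X_{j-1}$ and stays in $K$ for a further distance of at least $\delta[t_{j-1}]>\varepsilon$. So its output has value less than $t_{j-1}$. By $(*)$ with $l=j-1$, the output has height at least $(j-1)/N-O(\eta)$.

**Step (D3).** By $(*)$ with $l=j+1$, it lowers the height by $O(\eta)$.

**Projection walks.** The height varies by $O(\eta^2)$ on $B[t_j]$. The total displacement of a walk lies in the convex cone $\Gamma$. By Theorem 3 the whole walk lowers the height by $O(\eta)$, however many moves it has.

So the best output has value in $(t_{j-2},t_{j-1})$, and the next center is $X_{j-2}$. By induction the centers are $X_{N-2},X_{N-4},\dots,X_0$. This gives $N/2$ iterations. $\square$

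For example, with $n=4$ and $m=6,10,14,\dots$, the SM takes $(m-2)^2/8$ iterations. With $n\ge4$ and $m=3\lceil n/2\rceil$, it takes $2^{\lceil n/2\rceil-1}$. Part (b) gives at least $k^q$ distinct touching sets, which answers the open problem of Section 3 in the negative.

**Discussion 2 (the error in [10]):** Case 2 in Section 7 of [10] considers a center with $t\le t^*$, where $\delta$ has left slope $\mu>0$. It concludes that (D2) reaches a value at most $t-\delta[t]/\mu$. But concavity gives

$$0=\delta[t_{min}]\le\delta[t]-\mu(t-t_{min}).$$

So $t-\delta[t]/\mu\le t_{min}$, and no interior point has such a value. The cause is that the lower bound $\delta[t]$ on the step length, valid for a unit direction, is applied to a direction that was not normalized. In our examples $t^*=t_{N/2}$, so about $N/4$ iterations occur on each side of $t^*$. The $O(m)$ conclusion for $t\ge t^*$ therefore fails as well.

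The proof of Theorem 4 uses a particular starting level. At the cost of one or two more variables, we can allow every starting point and many more descent steps.

**Theorem 5:** Take (5) with $\sigma=0$ and $\eta$ small, so that $n=2q+1$ and $m_0=q(k+1)+1$. In an iteration with center $x[t_l]$, allow the SM also to move to

- any interior point of $K$ on a line through two distinct points $x[t],x[t']$ with $t,t'\ge t_{l-1}$, or
- any point of a ball $B[t]$ with $t\ge t_{l-1}$,

and to continue from there by a projection walk. Then from every starting point with value at least $t_l$, the method takes more than $l/2$ iterations.

**Proof:** It suffices to show that for $l\ge2$, every output of an iteration with center $x[t_l]$ has height at least $(l-1)/N-O(\eta)$. The index of the center then falls by at most 2 per iteration. Balls, walks and (D1) are handled as in Theorem 4. The steps (D2) and (D3) follow lines of the stated kind, so it remains to treat these lines.

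Project to the $(v_0,Y)$-plane. By Theorems 1 and 2, the path of centers becomes the graph of a piecewise linear function whose $j$-th piece has coefficients within $O(\eta)$ of those of $L_j$. So this function is concave.

Consider a line through two of its points with $t,t'\ge t_{l-1}$. At heights below that of $x[t_{l-1}]$, concavity puts the line on or above the extension of the $l$-th piece. A feasible point on this part of the line thus has $Y\ge L_l(v_0)-O(\eta)$.

No block is absorbed, so (6) gives $Y\le L_{l-1}(v_0)+O(\eta)$ on $K$. Finally,

$$L_l(v_0)-L_{l-1}(v_0)=\frac2N\Big(\frac{l-1}N-v_0\Big).$$

Together these give $v_0\ge(l-1)/N-O(\eta)$. $\square$

## 8. Bounds That Do Not Grow Linearly With $m$

The examples are slow because the next objective value always comes from a descent step. We now let it come also from ordinary doubling and bisection.

**Jump step.** Keep a number $\gamma$, initially the radius at the first center. Suppose the descent steps of an iteration have produced the value $t'$. Solve (2) at $t'-\gamma$, with $\delta$ unrestricted in sign. If $\delta[t'-\gamma]>0$, the jump **succeeds** and $x[t'-\gamma]$ becomes the output. Otherwise it **fails** and the output is unchanged. Double $\gamma$ after each iteration before the first failure. Halve it after the first failure and after every later iteration.

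**Theorem 6:** Assume (A1), and let $\Lambda=\log_2(W/\delta_{min})$. The SM of Section 4 takes $O(\Lambda W/\delta^*)$ iterations. With the jump step, it takes at most $2\Lambda+5$.

**Proof:** Since $B[t]\subset K$, every interior breakpoint is at distance at least $\delta_{min}$ from both $t_{min}$ and $t_{max}$. In particular $\Lambda\ge1$, and an iteration starting below $t_{min}+\delta_{min}$ is the last.

Step (D1) lowers the value by at least $\delta[t]/2$. Put $\rho=W/\delta^*$. By concavity, $\delta[t]\ge(t_{max}-t)/\rho$ for $t\ge t^*$, and $\delta[t]\ge(t-t_{min})/\rho$ for $t\le t^*$. In the first range each iteration multiplies $t_{max}-t$ by at least $1+1/(2\rho)$. In the second it multiplies $t-t_{min}$ by at most $1-1/(2\rho)$. Both quantities lie in $[\delta_{min},W]$ at every center but the last. This gives the first bound.

A jump succeeds only if $\gamma<W$, and initially $\delta_{min}\le\gamma\le W$. So at most $\Lambda+1$ iterations precede the first failure, and $\gamma\le2W$ at that failure.

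From then on, the output of each iteration is within $\gamma$ of $t_{min}$, where $\gamma$ is the number used in that iteration. After a failure this holds because $t'-\gamma\le t_{min}$. After a success it holds because the gap was at most $2\gamma$ and has fallen by at least $\gamma$. Within $\Lambda+2$ iterations after the first failure, the gap is below $\delta_{min}$. One more iteration ends the method. $\square$

**Theorem 7:** Assume (A1) and (A2).

(a) Suppose $A,b$ have integer entries of absolute value at most $U$ before scaling, and $c$ is arbitrary. Then $\Lambda=O(n\log(nU))$. So the SM with the jump step finds the exact optimum in $O(n\log(nU))$ iterations, whatever $m$ is.

(b) For arbitrary real data, let $0<\theta_0\le\delta^*/2$. Move all constraint hyperplanes inward by a common distance $\theta$, chosen uniformly from $[0,\theta_0]$. On the resulting LP, the expected number of iterations with the jump step is $O\big(n\log(2m/n)+\log(W/\theta_0)\big)$.

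**Proof:** (a) Write the unscaled constraints as $a_ix\ge b_i$, and let $\nu_i=\|a_i\|\le\sqrt n\,U$. By Hadamard's inequality, all $n\times n$ minors of the data are at most $\Delta=(\sqrt n\,U)^n$ in absolute value. So the coordinates of the vertices are bounded by $\Delta$, and $W\le2\sqrt n\,\Delta$.

By concavity, $\delta_{min}$ is attained at the first or the last interior breakpoint. The corresponding vertex of $P$ is joined by an edge to $(x^*,0)$, where $x^*$ is a vertex of $K$. Let $M$ be the matrix of the $n$ rows tight at $x^*$, and $\nu_M$ the vector of their lengths. By (A2) these rows stay tight in (2) along the edge, so $x=x^*+\delta M^{-1}\nu_M$ there. At the other end a new row $j$ becomes tight, which gives

$$a_jx^*-b_j=\delta_{min}\,(\nu_j-a_jM^{-1}\nu_M).$$

Multiply by $|\det M|$. The left side becomes a positive integer. By Cramer's rule the right side becomes at most $\delta_{min}(n+1)\sqrt n\,U\Delta$. Hence $W/\delta_{min}\le2n(n+1)U\Delta^2$.

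(b) The new LP has the same centers, with radii $\delta[t]-\theta$. So it satisfies (A1), and its interior breakpoints are the old ones with $\delta[t]>\theta$. Let $\delta_{min}(\theta)$ be its least radius at such a breakpoint.

By Theorem 4(a) there are at most $V=2\binom mq$ old breakpoints. So for $s\ge0$,

$$\Pr\big[\delta_{min}(\theta)<\theta_0e^{-s}\big]\le\min(1,Ve^{-s}).$$

Integrating over $s$, the expectation of $\ln(\theta_0/\delta_{min}(\theta))$ is at most $1+\ln V=O(n\log(2m/n))$. The objective range of the new LP is at most $W$, so Theorem 6 completes the proof. $\square$

**Note:** For $n=2$, Theorem 4(a) confirms the $O(m)$ bound. For $n=3$, the worst-case number of breakpoints is $\Theta(m^2)$, but our example has no walls to stop the descent steps. Whether the SM needs only $O(m)$ iterations in this one dimension remains open.
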